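# A counting proof of convergence for randomized block coordinate descent with a logarithmic barrier

Claude

*Autonomous unpublished manuscript*

**Abstract:** Liu et al. (2019) proposed ATP, a randomized block coordinate method with a logarithmic barrier, for nonconvex nonsmooth problems with linear inequality constraints. Their main theorem asserts almost sure convergence to stationarity. We give a short, self-contained proof. A round of updates that visits every block either reaches the stopping criterion or lowers the potential by a fixed amount, so the number of such rounds has a deterministic bound. No martingale convergence theorem, virtual iterate, or limit inside an inner loop is needed, and the regularizers need only be lower semicontinuous. As in the original argument, the conclusion concerns limit points and asymptotic Karush–Kuhn–Tucker (KKT) conditions. We obtain exact KKT conditions for Lipschitz penalties on convex sets. Counterexamples show that neither exact KKT conditions nor convergence to a single point follows from the original assumptions.

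**Key words:** Convergence analysis; Block coordinate descent; Logarithmic barrier; Nonconvex nonsmooth optimization

## 1 Introduction

Sparse regression with side constraints, like many resource allocation models, combines a smooth loss, a separable penalty, and linear inequalities that couple the variables. Such models have the form

$$
\min_{x\in\mathbb R^d}\ h(x)=f(x)+r(x),\quad r(x)=\sum_{i=1}^n r_i(x_i),\qquad \text{s.t. } Ax=\sum_{i=1}^nA_ix_i\le b, \tag{1}
$$

where $x_i\in\mathbb R^{d_i}$ and $b\in\mathbb R^p$. The functions $f$ and $r_i$ may be nonconvex, and $r_i$ may take the value $+\infty$.

Asynchronous block coordinate descent with time perturbation (ATP), due to Liu et al. (2019), solves a sequence of barrier problems by proximal steps on random blocks. Their main result, Theorem 1, states that the outer iterates converge to stationarity almost surely. The difficulty is to show that each inner loop stops. Its stopping criterion must hold for all blocks at once, whereas a proximal step produces a subgradient for only one block.

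Our proof uses the fact that this subgradient remains valid until its block is updated again. It therefore suffices to examine short stretches of the run in which every block happens to be selected.

This paper makes three contributions:

1. We prove the convergence theorem from two deterministic lemmas and one count. The count also shows that every inner loop has finite expected length.
2. We show that the limit points are exact KKT points for the usual penalties on convex sets, with no additional constraint qualification.
3. We delimit the statement. Liu et al. do not formally define a stationary point of problem (1), and their proof considers limit points of approximate KKT points. We prove that conclusion under their assumptions. If the theorem is instead read as promising an exact KKT point, or a single limit, it is false in general.

Their separate $O(1/\epsilon)$ complexity claim (their Theorem 2) is neither used nor proved here.

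## 2 Related work

The proof of Liu et al. (2019) introduces a virtual update of all blocks, applies the supermartingale convergence theorem, and passes from vanishing steps to the stopping criterion. Two of its steps need further justification. Their Lemma 1 uses the curvature of the barrier at the current point only, without checking that the trial point is feasible. Their inequality (13) bounds the residual of every block by the latest displacement, although optimality supplies subgradients only for the blocks just updated. Lemmas 1 and 2 below replace these steps. Qiao et al. (2018) studied a related path-following splitting method.

On the barrier side, the closest analysis is that of De Marchi and Themelis (2024), who obtained asymptotic KKT limit points for an interior proximal gradient method. Their method is deterministic and has one block. It requires $r$ to be continuous on its domain, and its line search includes an extra test on gradients. Azmi and De Marchi (2026) treated Hilbert spaces with convex $r$.

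On the randomized side, Pérez-Aros and Torregrosa-Belén (2025) and Yang (2026) proved almost sure stationarity for a fixed objective with locally Lipschitz gradient. Both compare the actual steps with virtual full steps, and Yang transfers summability between them by a conditional Borel–Cantelli lemma. Virtual steps yield subgradients at virtual points. This does not directly verify the ATP stopping criterion, whose residual is evaluated at the actual iterate and may be discontinuous. Our argument removes both the virtual steps and the transfer.

The individual ingredients are known. Lemma 1 is a uniform version of the usual backtracking argument (Kanzow and Mehlitz, 2022; De Marchi and Themelis, 2024), and the latter paper also works with a nonnegative barrier. The estimate in Lemma 2 is the subgradient bound for cyclic and essentially cyclic methods (Bolte et al., 2014; Xu and Yin, 2017). The count is a variant of a textbook waiting-time argument (Williams, 1991, Section 10.11). Our contribution is to show that these elementary facts suffice.

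## 3 Problem formulation

We use the following assumptions.

**Assumption 1** The function $f$ has a Lipschitz continuous gradient.

**Assumption 2** Each $r_i$ is proper and lower semicontinuous, and $D=\operatorname{dom}h$ is compact.

**Assumption 3** The starting point satisfies $x^0\in D$ and $Ax^0<b$.

The first two are those of Liu et al. (2019). The third is implicit there, since their potential must be finite at $x^0$. They also assume that proximal mappings are easy to compute, which plays no role in convergence.

**Definition 1** (Rockafellar and Wets, 2009) Let $g(u)$ be finite. A vector $v$ is a *regular subgradient* of $g$ at $u$ if

$$g(w)\ge g(u)+\langle v,w-u\rangle+o(\|w-u\|).$$

The set $\partial g(u)$ consists of all limits of regular subgradients at points $u^k\to u$ with $g(u^k)\to g(u)$.

Fermat's rule is immediate from this definition: if $u$ minimizes $g+q$ and $q$ is differentiable, then $-\nabla q(u)\in\partial g(u)$.

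**Definition 2** A point $x\in D$ with $Ax\le b$ is *$\epsilon$-stationary* if there is $y\ge0$ such that, for all $i$ and $l$,

$$
\operatorname{dist}\big(-\nabla_if(x)-A_i^{\mathrm T}y,\ \partial r_i(x_i)\big)\le\epsilon,\qquad y_l(b-Ax)_l\le\epsilon. \tag{2}
$$

A point is *stationary* if it is a limit of $\epsilon_k$-stationary points with $\epsilon_k\to0$. It is a *KKT point* if it is $0$-stationary.

Conditions (2), with $\epsilon\to0$, are those invoked in the proof of Theorem 1 of Liu et al. We have corrected the sign of $A_i^{\mathrm T}y$ to agree with their Eqs. (4) and (5). This notion of stationarity is a nonsmooth form of the complementary approximate KKT condition of Andreani et al. (2010).

## 4 Block coordinate descent with a logarithmic barrier

Fix $\gamma,\sigma\in(0,1)$, $\eta>1$, $\mu_0>0$, and $0<H_{\min}\le H_{\max}$. Let $X$ be a closed ball containing $D$, and choose $S>0$ with $(b-Ax)_l\le S$ for all $x\in X$ and all $l$. For $\mu>0$, define

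$$
F_\mu(x)=f(x)+\mu\sum_{l=1}^p\log\frac{S}{(b-Ax)_l},\qquad \Phi_\mu=F_\mu+r,
$$

with value $+\infty$ unless $Ax<b$. The constant $S$ does not affect the algorithm. It only makes each logarithm nonnegative on $X$.

Outer iteration $k=0,1,\ldots$ runs an inner loop from $x^k$ with $\mu=\mu_k=\gamma^k\mu_0$ and returns $x^{k+1}$. The inner loop is specified as follows.

### 4.1 Randomized block variable selection rule

Inner iteration $j=1,2,\ldots$ draws a set $\mathcal C_j\subset\{1,\ldots,n\}$, possibly a singleton, and updates its blocks one after another. If $\mathcal F_{j-1}$ denotes the history of the run before the draw, the rule is

$$
\mathrm P(i\in\mathcal C_j\mid\mathcal F_{j-1})\ge p_{\min}>0\qquad\text{for every } i. \tag{3}
$$

### 4.2 Line search criterion

To update block $i$ at the current point $x$, choose $\tau\in[H_{\min},H_{\max}]$. The trial point $z$ agrees with $x$ outside block $i$, and

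$$
z_i\in\arg\min_u\Big\{r_i(u)+\langle\nabla_iF_\mu(x),u-x_i\rangle+\frac\tau2\|u-x_i\|^2\Big\}. \tag{4}
$$

A minimizer exists by Assumption 2. The trial point is accepted if

$$
\Phi_\mu(x)-\Phi_\mu(z)\ge\frac{\sigma\tau}2\|z-x\|^2. \tag{5}
$$

Otherwise $\tau$ is replaced by $\eta\tau$ and the trial is repeated. The initial $\tau$ and the minimizer may be chosen in any measurable way.

### 4.3 Stopping criterion

After each inner iteration, the loop stops and returns the current point $x$ if

$$
\operatorname{dist}\big(-\nabla_iF_\mu(x),\ \partial r_i(x_i)\big)\le\mu\qquad\text{for every } i. \tag{6}
$$

Here $\nabla_iF_\mu(x)=\nabla_if(x)+A_i^{\mathrm T}y$ with $y_l=\mu/(b-Ax)_l>0$. Thus the returned point is $\mu$-stationary.

### 4.4 Time perturbation

In the iteration analyzed by Liu et al. (their Eqs. (2), (5), and (6)), each update is computed and tested at the point left by the preceding update. We analyze the same iteration. Random delays may influence the order of updates in any way consistent with rule (3). Unchecked writes computed from outdated copies are outside both analyses, and Example 3 shows that they can destroy feasibility.

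## 5 Analysis of convergence

### 5.1 Convergence to stationarity

Put $c=\Phi_{\mu_0}(x^0)$ and $h_*=\min_Dh$, both of which are finite. The potential increases neither at an accepted update nor when $\mu$ is reduced. Hence all iterates of the inner loop with parameter $\mu$ lie in

$$K=\{x:\Phi_\mu(x)\le c\}\subset D.$$

Fix $\mu$, and write $F=F_\mu$ and $\Phi=\Phi_\mu$. On $K$ we have $h_*\le h\le\Phi\le c$, so each logarithm in $F$ is at most $(c-h_*)/\mu$. Equivalently,

$$
(b-Ax)_l\ge2\delta:=Se^{-(c-h_*)/\mu}\qquad\text{for all } x\in K \text{ and all } l.
$$

The set $Q=\{x\in X:(b-Ax)_l\ge\delta\text{ for all }l\}$ is compact and convex, and it contains $K$. On $Q$, the gradient $\nabla F$ is bounded and has a Lipschitz constant $L$. All constants below may depend on $\mu$, but none is random.

We first bound the proximal parameter.

**Lemma 1** There is a constant $H$ such that every line search started in $K$ ends with $\tau\le H$.

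**Proof** Let $x\in K$, and let $z\in D$ be a trial point. Comparing $z_i$ with $x_i$ in subproblem (4) gives

$$
\frac\tau2\|z-x\|^2\le r(x)-r(z)-\langle\nabla F(x),z-x\rangle. \tag{7}
$$

Since $r=h-f$, the right side is at most

$$C=c-h_*+2\max_X|f|+\operatorname{diam}(X)\max_Q\|\nabla F\|.$$

Suppose that $\tau\ge\bar\tau:=\max\{2C\|A\|^2/\delta^2,\ L/(1-\sigma)\}$. Then $\|A(z-x)\|\le\delta$, so $z\in Q$. Integrating $\nabla F$ along the segment $[x,z]\subset Q$ gives

$$F(z)\le F(x)+\langle\nabla F(x),z-x\rangle+\frac L2\|z-x\|^2.$$

Together with inequality (7), this yields

$$\Phi(x)-\Phi(z)\ge\frac{\tau-L}2\|z-x\|^2\ge\frac{\sigma\tau}2\|z-x\|^2.$$

Thus $z$ is accepted, and we can take $H=\max\{H_{\max},\eta\bar\tau\}$. ∎

Next we show that visiting every block without meeting the stopping criterion costs a fixed amount of potential.

**Lemma 2** Let $z^0,\ldots,z^m\in K$ be linked by $m$ consecutive block updates that include every block. If $z^m$ violates criterion (6), then

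$$
\Phi(z^0)-\Phi(z^m)\ge\frac{\sigma H_{\min}\,\mu^2}{2m(L+H)^2}.
$$

**Proof** Let $\ell=\sum_{s=1}^m\|z^s-z^{s-1}\|$. Choose a block $i$ that violates criterion (6) at $z^m$. Let its last update be $z^{t-1}\to z^t$, with parameter $\tau\le H$. Since $z_i^t=z_i^m$, Fermat's rule for subproblem (4) gives

$$v:=-\nabla_iF(z^{t-1})-\tau(z_i^t-z_i^{t-1})\in\partial r_i(z_i^m).$$

Therefore

$$\mu<\|\nabla_iF(z^m)+v\|\le L\|z^m-z^{t-1}\|+H\|z^t-z^{t-1}\|\le(L+H)\ell.$$

Summing inequality (5) and applying the Cauchy–Schwarz inequality gives $\Phi(z^0)-\Phi(z^m)\ge\sigma H_{\min}\ell^2/(2m)$. The claim follows. ∎

The main result now follows by counting.

**Theorem 1** Under Assumptions 1–3 and rule (3), every inner loop has finite expected length. Almost surely, the whole sequence $\{x^k\}$ is defined, each of its limit points is stationary for problem (1), and its distance to the set of stationary points tends to zero. In particular, if the stationary point is unique, then $x^k$ converges to it almost surely.

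**Proof** Fix an inner loop, assuming inductively that the earlier ones stop almost surely. Let $T\le\infty$ be its number of iterations. For $j>T$, put $\mathcal C_j=\{1,\ldots,n\}$ and perform no updates, so that rule (3) holds for all $j$.

For $t\ge0$, let *round* $t$ consist of iterations $tn+1,\ldots,tn+n$. Call the round *complete* if every block is selected in it. This happens whenever $i\in\mathcal C_{tn+i}$ for $i=1,\ldots,n$. Hence successive conditioning gives

$$
\mathrm P(\text{round } t\text{ is complete}\mid\mathcal F_{tn})\ge p_{\min}^n. \tag{8}
$$

A round contains at most $n^2$ block updates. By Lemma 2, a complete round after which the loop is still running lowers $\Phi$ by at least

$$\kappa=\frac{\sigma H_{\min}\,\mu^2}{2n^2(L+H)^2}.$$

Since $\Phi$ never increases and stays in $[h_*,c]$, at most $M=1+(c-h_*)/\kappa$ of the rounds that the loop begins are complete. Round $t$ is begun on the event $\{T>tn\}\in\mathcal F_{tn}$. Taking the expectation of this count and using inequality (8), we obtain

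$$
p_{\min}^n\sum_{t\ge0}\mathrm P(T>tn)\le\sum_{t\ge0}\mathrm P(T>tn,\ \text{round } t\text{ is complete})\le M.
$$

Thus $\mathrm E[T]\le nM/p_{\min}^n<\infty$, which completes the induction.

Almost surely, then, all inner loops stop, and $x^{k+1}$ is $\mu_k$-stationary by Section 4.3. Since $\mu_k\to0$, every limit point is stationary. Since $D$ is compact, every subsequence has a limit point, so the distance to the stationary set tends to zero. ∎

### 5.2 Exact KKT conditions

This subsection is a supplement and is not used in Theorem 1. The horizon subdifferential $\partial^\infty g(u)$ consists of the limits of $\lambda_kv^k$, where $\lambda_k\downarrow0$, $v^k\in\partial g(u^k)$, $u^k\to u$, and $g(u^k)\to g(u)$. We use two standard facts (Rockafellar and Wets, 2009, Proposition 8.7 and Exercises 8.14 and 10.10):

(a) If $v^k\in\partial g(u^k)$ and $(u^k,g(u^k),v^k)\to(u,g(u),v)$, then $v\in\partial g(u)$.

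(b) If $g$ is a locally Lipschitz function plus the indicator of a closed convex set $U$, then $\langle v,w-u\rangle\le0$ for all $u,w\in U$ and $v\in\partial^\infty g(u)$.

**Proposition 1** Suppose each $r_i$ is continuous on its domain. A stationary point $\bar x$ is a KKT point provided that

$$
y\ge0,\quad y^{\mathrm T}(b-A\bar x)=0,\quad -A_i^{\mathrm T}y\in\partial^\infty r_i(\bar x_i)\ \text{for all } i\quad\Longrightarrow\quad y=0. \tag{9}
$$

Condition (9) holds automatically if each $r_i$ is a locally Lipschitz function plus the indicator of a closed convex set.

**Proof** By Definition 2, there are points $w^k\to\bar x$ in $D$, multipliers $y^k\ge0$, and subgradients $v_i^k\in\partial r_i(w_i^k)$ with

$$\nabla_if(w^k)+A_i^{\mathrm T}y^k+v_i^k\to0,\qquad (y^k)^{\mathrm T}(b-Aw^k)\to0.$$

If $\|y^k\|\to\infty$, divide both relations by $\|y^k\|$. Any limit point of $y^k/\|y^k\|$ then violates condition (9). Hence a subsequence of $\{y^k\}$ converges, and fact (a) shows that $\bar x$ is a KKT point.

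For the last claim, let $y$ satisfy the premises of condition (9). By fact (b),

$$y^{\mathrm T}(b-Ax^0)=\sum_i\langle-A_i^{\mathrm T}y,\ x_i^0-\bar x_i\rangle\le0.$$

Since $y\ge0$ and $b-Ax^0>0$, we get $y=0$. ∎

Consequently, for the $\ell_1$, smoothly clipped absolute deviation, minimax concave, and capped-$\ell_1$ penalties on compact convex block domains, almost surely every limit point of $\{x^k\}$ is a KKT point.

## 6 Examples

The following examples satisfy Assumptions 1–3. Each rules out a stronger reading of the convergence theorem.

### 6.1 Asymptotic vs. exact KKT conditions

**Example 1** Let $n=d=1$ and $f=0$. Let $r(x)=\sqrt[3]{x}$ on $[-1,1]$ and $r(x)=+\infty$ elsewhere, and impose $-x\le0$.

At $x\in(0,1]$, complementarity forces $y=0$, while every element of $\partial r(x)$ is at least $1/3$. At $x=0$ there is no regular subgradient, and $r'(x)\to\infty$ as $x\to0$, so $\partial r(0)=\emptyset$. The problem therefore has no KKT point.

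### 6.2 Limit points vs. a single limit

Central paths and descent methods are known to oscillate even for smooth convex data (Gilbert et al., 2005; Bolte and Pauwels, 2022). In the next example, the stopping criterion itself forces oscillation.

**Example 2** Take two scalar blocks $(u,v)$, the constraint $-u\le0$, and any $\gamma\in[1/4,1)$. This range includes the value $0.8$ used by Liu et al. Let $r_1$ and $r_2$ be the indicators of $[-1,1]$ and $[-a,a]$, where $a=1/100$. Set

$$f(u,v)=u^2+8v\,g(u),\qquad g(u)=u^2\sin(\log|u|),\quad g(0)=0.$$

We have $|g'(u)|\le\sqrt5\,|u|$, and $g''$ is bounded on $\mathbb R\setminus\{0\}$, so $g'$ is Lipschitz. Assumption 1 therefore holds after multiplying $f$ by a smooth compactly supported function equal to $1$ near $D$.

Let $(u,v)$ satisfy criterion (6) with $\mu<0.9$. Write $\partial_uf=2\theta u$, where $|\theta-1|\le4\sqrt5\,a<0.1$. The criterion for the first block excludes $u=1$, and for $0<u<1$ it reads

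$$|2\theta u^2-\mu|\le\mu u.$$

As $\mu\to0$, this gives first $u\to0$ and then $2\theta u^2/\mu\to1$. For all small $\mu$, therefore,

$$0.4\mu\le u^2\le0.6\mu,\qquad \big|\log u-\tfrac12\log(\mu/2)\big|\le0.12.$$

If also $|\sin\log u|\ge1/2$, then $|\partial_vf|=8u^2|\sin\log u|\ge1.6\mu$. The criterion for the second block then forces $v=-a\operatorname{sign}(\sin\log u)$.

The numbers $\frac12\log(\mu_k/2)$ decrease to $-\infty$ in steps smaller than $0.7$. For each large integer $m$, one of them lies within $0.35$ of $\pi/2-m\pi$. At the corresponding outer iterate, $\log u$ is within $0.47<\pi/3$ of that value, so $(-1)^m\sin\log u\ge1/2$. Hence, almost surely, both $(0,a)$ and $(0,-a)$ are limit points, and $\{x^k\}$ does not converge.

### 6.3 Current vs. outdated reads

**Example 3** Let $f(x)=-4(x_1+x_2)$, let $r_1$ and $r_2$ be the indicator of $[0,1]$, and impose $x_1+x_2\le1$. Take $\mu=1$ and $\tau=5$. Suppose two workers both read $x=(0,0)$ and update different blocks.

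Each computes the value $0.6$. Each passes test (5) on its own copy, since $2.4+\log0.4>0.9$. After both writes, the shared point is $(0.6,0.6)$, which is infeasible. The barrier iteration is then undefined.

## 7 Conclusions

We have proved almost sure convergence to stationarity for the iteration analyzed by Liu et al. (2019), under their assumptions. Each complete round that does not end an inner loop uses a fixed part of a bounded potential, and each round is complete with probability bounded away from zero. The limit points are exact KKT points for Lipschitz penalties on convex sets. Without further assumptions, the conclusion cannot be strengthened to exact KKT conditions or to a single limit.
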